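\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\uppercase{A short convergence proof of the inertial shrinking projection algorithm for split common fixed point problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the strong convergence theorem of Zhou, Tan and Li for split common fixed point problems in Banach spaces. One scalar inequality handles the split constraint, and the proof uses no demiclosedness principle, three-point identity or uniform continuity. The theorem as printed lacks a necessary hypothesis: the step sizes must not tend to zero. We prove it for all the other step sequences that it allows. Finally, we construct a counterexample for every positive step sequence that tends to zero.
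\end{abstract}

\noindent\textbf{Keywords} Split common fixed point problem, shrinking projection, Bregman distance, step size.

\noindent\textbf{MSC} 47H09, 47H10, 47J25.

\section{Introduction}

The split feasibility problem, posed by Censor and Elfving \cite{CE} in 1994, asks for a point of one convex set whose image under a linear operator lies in another. In 2009, Censor and Segal \cite{CS} replaced the two sets by fixed point sets. Given a bounded linear operator $A:E_1\to E_2$ and mappings $T:E_1\to E_1$ and $S:E_2\to E_2$, the split common fixed point problem (SCFPP) asks for an element of
\[
\Gamma=\{x^*\in E_1: x^*\in F(T),\ Ax^*\in F(S)\},
\]
where $F(\cdot)$ denotes the fixed point set.

In 2008, Takahashi, Takeuchi and Kubota \cite{TTK} obtained strong convergence to fixed points by projecting one point onto a decreasing sequence of convex sets. In 2009, Kimura and Takahashi \cite{KT} analysed this shrinking projection method in Banach spaces by means of Mosco convergence. In 2013, Bauschke, Chen and Wang \cite{BCW} gave an abstract treatment for Bregman distances in finite dimensions. In 2017, Takahashi \cite{Tak} applied the method to the SCFPP in Banach spaces. Recently, Uba \cite{Uba} treated an inertial version with errors, without a split constraint.

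In 2020, Zhou, Tan and Li \cite{ZTL} combined shrinking projections with an inertial step in the spirit of Alvarez and Attouch \cite{AA}. Their algorithm is \eqref{alg} below. Their main result \cite[Theorem 3.1]{ZTL} concerns two $p$-uniformly convex and uniformly smooth spaces. It asserts that the iterates converge strongly to the Bregman projection $\Pi_\Gamma x_0$ whenever the step sizes satisfy
\begin{equation}\label{range}
0<\gamma_n<\Big(\frac{q}{C_q\|A\|^q}\Big)^{\frac1{q-1}}.
\end{equation}
This assertion needs a correction, since it fails on the real line for $\gamma_n=2/(n+1)^2$ (Example \ref{ex}). The proof in \cite{ZTL} tacitly keeps $\gamma_n$ away from both ends of the interval \eqref{range}.

The idea of this paper is as follows. Write $r(x)=\|(I-S)Ax\|$ for the residual and $Bx=A^*J^p_{E_2}(I-S)Ax$ for the search direction. Directly from the definitions,
\[
|r(x)-r(y)|^p\le\langle Bx-By,x-y\rangle .
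\]
This inequality shows that the split step cuts off no solution. It also shows, in one line, that the residual vanishes at the limit of the iterates. We obtain a short proof of the theorem for every sequence in \eqref{range} that does not tend to zero. No weaker condition on the step sequence alone can repair the theorem, because every sequence tending to zero has a counterexample (Theorem \ref{sharp}). The whole convergence proof is contained in Sections 2 and 3.

\section{Preliminaries}

All spaces are real, $\to$ denotes convergence in norm, and $1<q\le2\le p$ with $\frac1p+\frac1q=1$. For a smooth Banach space $E$ and $x\in E$, let $J_E^px$ be the unique functional with
\[
\langle J_E^px,x\rangle=\|x\|^p,\qquad \|J_E^px\|=\|x\|^{p-1}.
\]
The Bregman distance is
\begin{equation}\label{breg}
\Delta_p(x,u)=\frac1q\|J_E^px\|^q-\langle J_E^px,u\rangle+\frac1p\|u\|^p .
\end{equation}
It vanishes for $u=x$, and it is nonnegative by Young's inequality. If $\Delta_p(x,\cdot)$ has exactly one minimizer on a set $C$, this point is the Bregman projection $\Pi_Cx$.

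\begin{definition}
A mapping $T:E\to E$ is called
\begin{enumerate}[(I)]
\item closed if $v_n\to v$ and $Tv_n\to w$ imply $Tv=w$;
\item left Bregman quasi-nonexpansive if $F(T)\ne\emptyset$ and $\Delta_p(Tx,u)\le\Delta_p(x,u)$ for all $x\in E$ and $u\in F(T)$;
\item firmly nonexpansive-like if $\langle J_E^p(x-Tx)-J_E^p(y-Ty),Tx-Ty\rangle\ge0$ for all $x,y\in E$.
\end{enumerate}
\end{definition}

Now let $E$ be $p$-uniformly convex and uniformly smooth, and write $J=J_E^p$. We quote two classical facts, both of which are needed even to state the algorithm. First, $J$ is a norm-to-norm continuous bijection of $E$ onto $E^*$, with inverse $J_{E^*}^q$ \cite{Cio}. Second, $E^*$ is $q$-uniformly smooth, which by Xu \cite{Xu} is equivalent to the existence of $C_q>0$ such that
\begin{equation}\label{xu}
\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q,\quad\forall\xi,\eta\in E^*.
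\end{equation}
As in the proofs of \cite{ZTL}, $C_q$ always means a constant for which \eqref{xu} holds. In a Hilbert space one can take $C_2=1$.

\begin{lemma}\label{basic}
Put $\tau=C_q^{1-p}/p$ and $\kappa=2^{1-p}\tau$. The following hold for $x,y,u,v_n\in E$.
\begin{enumerate}[(I)]
\item If $Jy=Jx-\eta$, then $\Delta_p(y,u)\le\Delta_p(x,u)-\langle\eta,x-u\rangle+\frac{C_q}{q}\|\eta\|^q$.
\item $\Delta_p(x,u)\ge\tau\|x-u\|^p$.
\item $v_n\to u\iff Jv_n\to Ju\iff\Delta_p(v_n,u)\to0$.
\item If $C\subseteq E$ is nonempty, closed and convex, then $\Pi_Cx$ exists and
\[
\kappa\|v-\Pi_Cx\|^p\le\Delta_p(x,v)-\Delta_p(x,\Pi_Cx),\quad\forall v\in C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(I) Insert \eqref{xu}, with $\xi=Jx$, into \eqref{breg}.

(II) Take $\eta=C_q^{1-p}J(x-u)$ in (I) and use $\Delta_p(y,u)\ge0$.

(III) The three implications around the cycle follow from the continuity of $J$, from \eqref{breg}, and from (II), respectively.

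(IV) Let $h=\Delta_p(x,\cdot)$. For $u,v\in C$ with midpoint $m$, \eqref{breg} and (II) give
\[
h(u)+h(v)-2\inf_Ch\ \ge\ h(u)+h(v)-2h(m)=\Delta_p(m,u)+\Delta_p(m,v)\ \ge\ \kappa\|u-v\|^p.
\]
So a minimizing sequence is Cauchy, and its limit is the only minimizer. Now take $u=\Pi_Cx$.
\end{proof}

\section{Main Results}

Throughout this section we work under the following conditions:
\begin{enumerate}[(1)]
\item $E_1$ is a $p$-uniformly convex and uniformly smooth Banach space, $C_q$ is its constant in \eqref{xu}, and $E_2$ is a smooth Banach space;
\item $A:E_1\to E_2$ is bounded and linear;
\item $T:E_1\to E_1$ is closed and left Bregman quasi-nonexpansive;
\item $S:E_2\to E_2$ is firmly nonexpansive-like.
\end{enumerate}
We abbreviate $J=J_{E_1}^p$ and $J_2=J_{E_2}^p$, and set
\[
r(x)=\|(I-S)Ax\|,\qquad Bx=A^*J_2(I-S)Ax .
\]
Both $r$ and $B$ vanish on $\Gamma$, and $\|Bx\|^q\le\|A\|^qr(x)^p$.

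\medskip
\noindent\textbf{Algorithm} \cite{ZTL}\quad Choose $x_0,x_1\in C_1=E_1$, and for $n\ge1$ let
\begin{equation}\label{alg}
\left\{
\begin{aligned}
&Jw_n=Jx_n+\theta_nJ(x_n-x_{n-1}),\\
&Jz_n=Jw_n-\gamma_nBw_n,\\
&Jy_n=\alpha_nJz_n+(1-\alpha_n)JTz_n,\\
&C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(z_n,u)\le\Delta_p(w_n,u)\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{aligned}
\right.
\end{equation}
The real parameters satisfy
\begin{equation}\label{par}
\sup_n|\theta_n|<\infty,\qquad 0\le\alpha_n\le b<1,\qquad \gamma_n\ge0,\qquad C_q\|A\|^q\gamma_n^{q-1}\le q .
\end{equation}
All the spaces, mappings and parameters allowed in \cite[Theorem 3.1]{ZTL} satisfy these conditions.

\begin{lemma}\label{key}
$|r(x)-r(y)|^p\le\langle Bx-By,x-y\rangle$ for all $x,y\in E_1$.
\end{lemma}

\begin{proof}
Put $e=(I-S)Ax$ and $f=(I-S)Ay$, so that $Ax-Ay=(SAx-SAy)+(e-f)$. By condition (4) and the definition of $J_2$,
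\[
\langle Bx-By,x-y\rangle\ge\langle J_2e-J_2f,e-f\rangle\ge\big(\|e\|^{p-1}-\|f\|^{p-1}\big)\big(\|e\|-\|f\|\big).
\]
Finally, $s^{p-1}-t^{p-1}\ge(s-t)^{p-1}$ for $s\ge t\ge0$, because $p\ge2$.
\end{proof}

\begin{lemma}\label{incl}
If $\Gamma\ne\emptyset$, then Algorithm \eqref{alg} is well defined, and every $C_n$ is a closed convex set containing $\Gamma$.
\end{lemma}

\begin{proof}
We use induction on $n$. By \eqref{breg}, both inequalities defining $C_{n+1}$ are continuous affine constraints on $u$, so $C_{n+1}$ is closed and convex. Let $x^*\in\Gamma$. Since $\Delta_p(x,x^*)$ is a convex function of $Jx$,
\[
\Delta_p(y_n,x^*)\le\alpha_n\Delta_p(z_n,x^*)+(1-\alpha_n)\Delta_p(Tz_n,x^*)\le\Delta_p(z_n,x^*).
\]
Lemma \ref{key} gives $\langle Bw_n,w_n-x^*\rangle\ge r(w_n)^p$. Hence, by Lemma \ref{basic}(I) and \eqref{par},
\[
\Delta_p(z_n,x^*)\le\Delta_p(w_n,x^*)-\gamma_n\Big(1-\frac{C_q}{q}\|A\|^q\gamma_n^{q-1}\Big)r(w_n)^p\le\Delta_p(w_n,x^*).
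\]
Thus $\Gamma\subseteq C_{n+1}$, and $x_{n+1}$ exists by Lemma \ref{basic}(IV).
\end{proof}

\begin{theorem}\label{main}
Assume conditions (1)--(4), \eqref{par} and $\Gamma\ne\emptyset$. Then the iterates $x_n$ of Algorithm \eqref{alg} converge strongly to a point $z\in F(T)$. If $\gamma_n\not\to0$, then $z\in\Gamma$ and $z=\Pi_\Gamma x_0$.
\end{theorem}

\begin{proof}
Fix $x^*\in\Gamma$ and put $h=\Delta_p(x_0,\cdot)$. By Lemma \ref{basic}(IV),
\begin{equation}\label{grow}
\kappa\|v-x_n\|^p\le h(v)-h(x_n),\quad\forall v\in C_n,\ n\ge2 .
\end{equation}
The choices $v=x_{n+1}$ and $v=x^*$ show that $\{h(x_n)\}_{n\ge2}$ is nondecreasing and bounded. The choice $v=x_m$ with $m\ge n$ then shows that $\{x_n\}$ is Cauchy. Its limit $z$ belongs to every $C_n$.

Since $\|Jw_n-Jx_n\|=|\theta_n|\,\|x_n-x_{n-1}\|^{p-1}\to0$, we have $Jw_n\to Jz$. As $z\in C_{n+1}$,
\[
\Delta_p(y_n,z)\le\Delta_p(z_n,z)\le\Delta_p(w_n,z)\to0 .
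\]
By Lemma \ref{basic}(III), the points $w_n,z_n,y_n$ tend to $z$ and their images under $J$ tend to $Jz$. Therefore
\[
(1-\alpha_n)(JTz_n-Jz_n)=Jy_n-Jz_n\to0,\qquad \gamma_nBw_n=Jw_n-Jz_n\to0 .
\]
The first limit gives $JTz_n\to Jz$, that is, $Tz_n\to z$. Since $T$ is closed, $Tz=z$.

If $\gamma_n\not\to0$, the second limit gives $Bw_n\to0$ along a subsequence. Along it, by Lemma \ref{key},
\begin{equation}\label{resid}
r(z)\le|r(z)-r(w_n)|+r(w_n)\le\langle Bw_n-Bz,w_n-z\rangle^{1/p}+\langle Bw_n,w_n-x^*\rangle^{1/p}\to0 .
\end{equation}
So $z\in\Gamma$. Letting $n\to\infty$ in \eqref{grow} gives $h(v)\ge h(z)+\kappa\|v-z\|^p$ for all $v\in\Gamma$. Hence $z=\Pi_\Gamma x_0$.
\end{proof}

\begin{remark}
Several ingredients come from earlier work. Lemma \ref{basic} is standard, and part (IV) is the classical midpoint argument for nearest points. The Cauchy argument for nested sets is also standard. Testing the cuts at the limit point and then passing to a subsequence follows Kimura and Takahashi \cite{KT}, and the limit is identified by minimality as in \cite{BCW,Uba}. Lemma \ref{incl} condenses \cite[Lemma 3.1]{ZTL}, whose descent estimate goes back to Sch\"opfer, Schuster and Louis \cite{SSL}. Pairing $Bw_n$ with $w_n-x^*$ is a familiar device for split problems; cf.\ \cite{Tak}. Lemma \ref{key} is a quantitative form of the monotonicity of $J_2(I-S)$, which for $p=2$ is due to Aoyama, Kohsaka and Takahashi \cite{AKT}. What we add is its use at $z$ and $x^*$ together in \eqref{resid}, and the reduction of the whole argument to this inequality and \eqref{xu}.
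\end{remark}

\begin{remark}
The proof in \cite{ZTL} is the only earlier one known to us for this algorithm. The line \eqref{resid} replaces both its residual estimate and its lemma on asymptotic fixed points, and one norm identity replaces its two Bregman expansions of the inertial step. We also do without the main tools of the related analyses: the Mosco convergence theorem used in \cite{KT}, and the Pythagorean inequality for $\Pi_C$ and the separate boundedness arguments for auxiliary sequences used in \cite{BCW,Uba}. The three-point identity and the uniform continuity of $J$ and $J^{-1}$ are not needed, and we never have to check that $\Gamma$ is closed or convex.
\end{remark}

\begin{remark}
In \cite{ZTL}, $r(w_n)\to0$ is inferred from $\big(\gamma_n-\frac{C_q}{q}(\gamma_n\|A\|)^q\big)r(w_n)^p\to0$. The coefficient degenerates at both ends of \eqref{range}, so this inference needs an extra hypothesis. Theorem \ref{main} shows that the steps may approach the upper end, or even equal it, and that only sequences tending to zero have to be excluded. It also asks nothing of $E_2$ beyond smoothness.
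\end{remark}

In Hilbert spaces with $p=2$, the duality mappings are identities, $\Delta_2(x,u)=\frac12\|x-u\|^2$, and $\Pi_C$ is the metric projection $P_C$. Theorem \ref{main} then takes the following form.

\begin{corollary}\label{hil}
Let $A:H_1\to H_2$ be a bounded linear operator between Hilbert spaces. Let $T:H_1\to H_1$ be closed and quasi-nonexpansive, let $S:H_2\to H_2$ be firmly nonexpansive, and let $\Gamma\ne\emptyset$. If \eqref{par} holds with $q=2$ and $C_q=1$, and $\gamma_n\not\to0$, then the iterates of \eqref{alg} converge strongly to $P_\Gamma x_0$.
\end{corollary}

\section{Applications}

In this section $H_1$, $H_2$, $A$, $T$ and the parameters are as in Corollary \ref{hil}, and $\mu>0$. We return briefly to the two kinds of problem considered in \cite[Section 4]{ZTL}.

\subsection{Variational inclusion problems}

For a maximal monotone operator $M$ on a Hilbert space, the resolvent $R_M=(I+\mu M)^{-1}$ is everywhere defined and firmly nonexpansive, and $F(R_M)=M^{-1}(0)$ \cite[Chapter 23]{BC}.

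\begin{theorem}
Let $K$ and $M$ be maximal monotone on $H_1$ and $H_2$, and suppose that $\Omega=\{x\in F(T):0\in Kx,\ 0\in M(Ax)\}$ is nonempty. Then the iterates of \eqref{alg}, with $TR_K$ and $R_M$ in place of $T$ and $S$, converge strongly to $P_\Omega x_0$.
\end{theorem}

\begin{proof}
The mapping $TR_K$ is closed because $R_K$ is continuous. If $x=TR_Kx$ and $x^*\in\Omega$, then $\|x-x^*\|^2\le\|R_Kx-x^*\|^2\le\|x-x^*\|^2-\|x-R_Kx\|^2$, so $R_Kx=x$. Hence $F(TR_K)=F(T)\cap K^{-1}(0)$, the mapping $TR_K$ is quasi-nonexpansive, and Corollary \ref{hil} applies.
\end{proof}

\subsection{Equilibrium problems}

Let $D\subseteq H_2$ be nonempty, closed and convex. Let $G:D\times D\to\mathbb R$ be convex and lower semicontinuous in its second variable, and suppose that for all $u,v,w\in D$,
\[
G(u,u)=0,\qquad G(u,v)+G(v,u)\le0,\qquad \limsup_{t\downarrow0}G(u+t(w-u),v)\le G(u,v).
\]
By \cite{CH}, for each $x\in H_2$ exactly one point $u=R_Gx\in D$ satisfies $\mu G(u,v)+\langle u-x,v-u\rangle\ge0$ for all $v\in D$. Moreover, $R_G$ is firmly nonexpansive and its fixed point set is $EP(G)=\{u\in D:G(u,\cdot)\ge0\}$. So Corollary \ref{hil} gives the next result.

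\begin{theorem}
If $\Omega=\{x\in F(T):Ax\in EP(G)\}$ is nonempty, then the iterates of \eqref{alg} with $S=R_G$ converge strongly to $P_\Omega x_0$.
\end{theorem}

\section{Examples}

In this section we show that the condition $\gamma_n\not\to0$ can be neither dropped nor weakened. Nothing here is used in the proof of Theorem \ref{main}. We take $p=q=2$, $T=I$, $\theta_n=0$ and $\alpha_n=\frac12$, so that $w_n=x_n$ and $y_n=z_n$.

\begin{example}\label{ex}
Let $E_1=E_2=\mathbb R$, $A=I$, $S=0$ and $x_0=x_1=1$. Then $\Gamma=\{0\}$, and \eqref{range} reads $0<\gamma_n<2$. By induction,
\[
z_n=(1-\gamma_n)x_n,\qquad C_{n+1}=\big(-\infty,(1-\tfrac{\gamma_n}2)x_n\big],\qquad x_{n+1}=(1-\tfrac{\gamma_n}2)x_n .
\]
For $\gamma_n=2/(n+1)^2$ this gives $x_n=\frac{n+1}{2n}\to\frac12\notin\Gamma$.
\end{example}

In this example, steps that tend to zero slowly enough would still succeed. They fail in a plane whose dual unit circle is flat enough at one point.

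\begin{theorem}\label{sharp}
Let $\gamma_n>0$ and $\gamma_n\to0$. Then there are $2$-uniformly convex and uniformly smooth spaces $E_1,E_2$ and data satisfying conditions (2)--(4), \eqref{range} and $\Gamma\ne\emptyset$, for which the iterates of \eqref{alg} stay at a positive distance from $\Gamma$.
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,\frac12)$ such that $\sigma_n:=\varepsilon\gamma_n\le\frac12$ for all $n$. Put $s_k=\sup_{n\ge k}\sigma_n$, so that $s_k\to0$. Let $d_1=1$ and $d_{k+1}=d_k^2/2$.

\emph{The space.} Write $t_+=\max\{t,0\}$, and let $|\cdot|$ be the Euclidean norm. For $0<s\le\frac12$ and $\xi\in\mathbb R^2$, define
\[
Q_s(\xi)=\begin{cases}
\xi_1^2+\xi_2^2,&\xi_1\xi_2\ge0,\\
\xi_1^2+2(|\xi_2|-s|\xi_1|)_+^2-(|\xi_2|-2s|\xi_1|)_+^2,&\xi_1\xi_2<0 .
\end{cases}
\]
On successive sectors, $Q_s$ equals the quadratic forms
\[
\xi_1^2+\xi_2^2,\qquad \xi_1^2,\qquad \xi_1^2+2(\xi_2+s\xi_1)^2,\qquad (1-2s^2)\xi_1^2+\xi_2^2 .
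\]
Adjacent forms differ by a multiple of the square of a linear form that vanishes on their common ray, so $Q_s$ is continuously differentiable. The two middle forms occur only where $|\xi_2|\le|\xi_1|$, so $Q_s(\xi)\ge\frac12|\xi|^2$. All four forms have their eigenvalues in $[0,4]$. Integrating along lines, we find that $Q_s$ is convex and that
\begin{equation}\label{Qs}
Q_s(\xi-\eta)-Q_s(\xi)+\langle\eta,\nabla Q_s(\xi)\rangle\le4|\eta|^2\le8Q_s(\eta).
\end{equation}

Now let
\[
Q=\sum_{k\ge1}(d_k-d_{k+1})Q_{s_k}.
\]
The weights are positive with sum $1$, and the series converges locally uniformly together with its gradient. So $Q$ is the square of a norm, and by \eqref{Qs} this norm satisfies \eqref{xu} with $C_q=8$.

The function $Q$ is strictly convex. Indeed, it equals $\xi_1^2$ on the axis $\xi_2=0$. A segment not contained in that axis has a subsegment on which $|\xi_2|>2s_k|\xi_1|$ for some $k$, and $Q_{s_k}$ is strictly convex there. Thus $(\mathbb R^2,\sqrt Q)$ is $2$-uniformly smooth and, by compactness, uniformly convex. Let $E_1$ be its dual, which is $2$-uniformly convex and uniformly smooth. Since $J^{-1}=\frac12\nabla Q$, we have $Ju=u$ whenever $u_1,u_2>0$.

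\emph{The data.} Let $E_2=\mathbb R$, $Au=\varepsilon u_2$, $St=t_+-1$ and $x_0=x_1=(1,1)$. Both $S$ and $I-S$ are nondecreasing, so $S$ is firmly nonexpansive-like. We have $\|A\|=\varepsilon$ and $\varepsilon^2\gamma_n<\frac14$, which is \eqref{range}. Moreover, $\Gamma=\{u:u_2=-1/\varepsilon\}$, and $Bu=(0,\varepsilon)$ when $u_2>0$.

\emph{The iterates.} We show by induction that $x_n=(1,t_n)$ with $d_n\le t_n\le1$, and that $C_n\supseteq\{u:u_2\le t_n\}$. This is clear for $n=1$. If it holds for $n$, then $Jz_n=(1,t_n-\sigma_n)$, and the inequality $\Delta_2(z_n,u)\le\Delta_2(w_n,u)$ reads
\[
u_2\le t_{n+1}:=\frac{Q(1,t_n)-Q(1,t_n-\sigma_n)}{2\sigma_n}.
\]
Convexity gives $t_{n+1}\le t_n$, so $C_{n+1}=\{u:u_2\le t_{n+1}\}$.

If $t_n\ge\sigma_n$, then $t_{n+1}=t_n-\sigma_n/2\ge d_n/2\ge d_{n+1}$. Otherwise $t=\sigma_n-t_n$ lies in $(0,\sigma_n)$. Then $Q_{s_k}(1,-t)=1$ for $k\le n$, while $Q_{s_k}(1,-t)\le1+2t^2\le2$ for $k>n$. Hence $Q(1,-t)\le1+d_{n+1}$, and again
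\[
t_{n+1}\ge\frac{d_n^2-d_{n+1}}{2\sigma_n}\ge d_{n+1}.
\]
At $v=(1,t_{n+1})$, the convex function $\Delta_2(x_0,\cdot)$ has gradient $Jv-Jx_0=(0,t_{n+1}-1)$. Its pairing with $u-v$ is nonnegative for all $u\in C_{n+1}$, so $x_{n+1}=v$. This completes the induction. Every $x_n$ therefore lies in the half-plane $u_2>0$, whereas $\Gamma$ is the line $u_2=-1/\varepsilon$.
\end{proof}

\begin{remark}
By Theorems \ref{main} and \ref{sharp}, for a given positive sequence $\{\gamma_n\}$, the conclusion of \cite[Theorem 3.1]{ZTL} holds for all data satisfying its hypotheses if and only if $\gamma_n\not\to0$.
\end{remark}

\end{document}
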